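\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F_2}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\K}{\mathcal K}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\im}{\operatorname{im}}

\title{Minimum Width of Neural Networks for Uniform Universal Approximation:\\
A Five-Thirds Lower Bound from $K$-Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Duan, Ji and Cai showed that leaky-ReLU networks approximate all continuous maps
$[0,1]^{d_x}\to\R^{d_y}$ uniformly exactly when their width is at least
$w_{\min}=\max(d_x,d_y)+\Delta(d_x,d_y)$. They left the value of the topological term $\Delta$ open.
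We prove that, for every continuous activation and all $d_y\le 2d_x$,
\[
w_{\min}\ \ge\ d_y+\tfrac23\min(d_x,\,2d_x-d_y)-O(\log d_x).
\]
For $d_x\le d_y\le 2d_x$ this determines $\Delta$ up to a factor $3/2$ and a logarithmic term.
For $d_x=d_y=d$ it places the leaky-ReLU minimum width between $5d/3-O(\log d)$ and $2d$ in every
dimension. We also prove that counting self-intersections modulo two cannot give more than
$3d/2+1$ for infinitely many $d$. Our halving-gluing-obstruction approach passes this barrier by
constructing targets whose self-intersections are detected by $K$-theory.
\end{abstract}

\section{Introduction}

A deep network has the universal approximation property (UAP) only if its layers are wide enough.
In $L^p$ norms the threshold is known, and for ReLU and leaky-ReLU it is within one of
$\max(d_x,d_y)$ \cite{Park,Cai}. The uniform norm is harder, because a narrow network is close to a
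projection of an injective map, while the target may cross itself in a way that no small
perturbation removes.

Li, Duan, Ji and Cai \cite{Li} and Hwang \cite{Hwang} made this precise. The minimum width of
leaky-ReLU networks is the least $N$ such that every target is a limit of maps
$\beta\circ\Phi\circ\alpha$, with $\alpha,\beta$ linear and $\Phi$ a diffeomorphism of $\R^N$. In
\cite{Li} this number is written $\max(d_x,d_y)+\Delta(d_x,d_y)$, and the errata of that paper pose
the problem of finding $\Delta$. They discuss the square case $d_x=d_y=d$ in particular, where the
value $d+1$ had to be withdrawn and the general upper bound is $2d$.

Chu and Weinkove \cite{CW} recently showed that $2d$ is correct for $d\in\{2,3,4,7,8\}$. Their proof
needs an immersion of $\RP^{d-1}$ in $\R^d$, which exists in no higher dimension. For general $d$,
the best lower bound we know of in the literature is $d+1$. We show that $5d/3-O(\log d)$ neurons
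are needed for every $d$. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering
\caption{Bounds on the minimum width for $C([0,1]^{d_x},\R^{d_y})$.}
\label{tab}
\small
\begin{tabular}{llll}
\toprule
References & Dimensions & Activation & Minimum width\\
\midrule
\cite{HS,Li} & all & (leaky-)ReLU & $\le d_x+d_y$\\
\cite{Hwang} & all & leaky-ReLU & $\le\max(2d_x+1,d_y)$\\
\cite{Kim,Rochau} & $d_y\le 2d_x$ & (leaky-)ReLU & $\ge\max(d_x,d_y)+1$\\
\cite{Hwang} & $d_x=d_y=2$ & (leaky-)ReLU & $=4$\\
\cite{CW} & $d_y\le d_x\in\{2,3,4,7,8\}$ & (leaky-)ReLU & $=d_x+d_y$\\
\midrule
Theorem~\ref{main} & $d_x\le d_y\le2d_x$ & continuous & $\ge(4d_x+d_y)/3-O(\log d_x)$\\
Theorem~\ref{main} & $d_y\le d_x$ & continuous & $\ge 2d_x/3+d_y-O(\log d_x)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{enumerate}
\item Theorem~\ref{main} gives a lower bound for all continuous activations, with no arithmetic
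condition on the dimensions. Up to a logarithmic term, at least two thirds of the neurons that the
known constructions use beyond the output are necessary.
\item Proposition~\ref{barrier} shows that no parity count of self-intersections can prove this
bound. Along an infinite sequence of dimensions $d$, such counts miss the true width by at least
$d/6-O(\log d)$.
\item Section~\ref{approach} constructs the hard targets. We build manifolds whose double covers
satisfy a strong Borsuk--Ulam theorem, and we realize them as self-intersections of a map. The
realization works down to $d_y=d_x$, where points of high multiplicity must be handled.
\end{enumerate}

\subsection{Related work}

\textbf{Width bounds.}
Johnson \cite{Johnson} compared narrow networks with injective maps. Transverse self-intersections
give the bound $d_y+1$ in \cite{Kim,Li}. Hwang \cite{Hwang} used the double cover of the circle, and
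Chu and Weinkove \cite{CW} used $S^{d-1}\to\RP^{d-1}$ together with a count of zeros modulo two. The
latter is the work closest to ours. We keep its use of antipodal pairs, and replace both the
projective space and the count.

\textbf{Approximation by embeddings.}
Akhmetiev and Melikhov \cite{AM} relate approximability by embeddings to stable equivariant maps
from the double point set to spheres. Our Lemma~\ref{obstruct} is a form of the easy direction of
their criterion. They also realize prescribed double point manifolds by maps $S^n\to\R^m$ when
$2m\ge3(n+1)$ \cite[Theorem 2.10]{AM}. Our Lemma~\ref{glue} gives a weaker kind of realization for
all $m\ge n$.

\textbf{Tools from homotopy theory.}
Stolz \cite{Stolz89} showed that $K$-theory can give much stronger Borsuk--Ulam theorems than
cohomology. The principle that classes of high Adams filtration are governed by $K$-theory, and its
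use on stunted projective spaces, come from Mahowald and Davis \cite{Mah,DM}. Using Stong's theorem
to raise Adams filtration is an idea found in \cite{Stolz85}.

\subsection{Organization}
Section~\ref{results} states the theorem. Section~\ref{approach} derives it from three lemmas.
Section~\ref{effect} examines particular output dimensions, and Section~\ref{disc} discusses
consequences and limits. The appendix states the results we quote and proves the lemmas.

\section{Main results}\label{results}

Fix a continuous activation $\sigma:\R\to\R$, applied coordinatewise. Let $\mathcal N_N(\sigma)$
consist of all maps
\[
f_L(x)=W_{L+1}\sigma\bigl(W_L\cdots\sigma(W_1x+b_1)\cdots+b_L\bigr)+b_{L+1}
\]
from $\R^{d_x}$ to $\R^{d_y}$ with $N$ neurons in each hidden layer and any depth $L$. We write
$\K=[0,1]^{d_x}$. In proofs we abbreviate $n=d_x$ and $m=d_y$.

\subsection{Main theorem}

\begin{definition}
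The minimum width $w_{\min}$ is the least $N$ for which $\mathcal N_N(\sigma)$ is dense in
$C(\K,\R^{d_y})$ in the uniform norm. It is $\infty$ if there is no such $N$.
\end{definition}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every continuous activation and all
$1\le d_y\le2d_x$,
\[
w_{\min}\ \ge\ d_y+\tfrac23\min(d_x,\,2d_x-d_y)-2\log_2d_x-C .
\]
\end{theorem}

For leaky-ReLU, the upper bounds in Table~\ref{tab} read
$w_{\min}\le d_y+\min(d_x,2d_x-d_y+1)$ in this range. Hence
\begin{equation}\label{delta}
\tfrac23(2d_x-d_y)-2\log_2d_x-C\ \le\ \Delta(d_x,d_y)\ \le\ 2d_x-d_y+1
\qquad(d_x\le d_y\le2d_x).
\end{equation}
For $d_y>2d_x$ it is known that $\Delta=0$ \cite{Li,Hwang}.

\subsection{Proof ideas}

Let $\pr$ denote projection onto the first $m$ coordinates.

\begin{definition}
For $N\ge m$, a map $f\in C(\K,\R^m)$ is \emph{$N$-liftable} if it is a uniform limit of maps
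$\pr\circ G$ with $G:\K\to\R^N$ continuous and injective.
\end{definition}

An $N$-liftable map is also $(N+1)$-liftable. Networks enter the proof through the next lemma.

\begin{lemma}\label{net}
If $N\ge\max(n,m)$, every map in the uniform closure of $\mathcal N_N(\sigma)$ is $(N+1)$-liftable.
\end{lemma}

We therefore want a target that is not $(m+k)$-liftable, with $k$ large. Suppose $f$ identifies the
pairs of points in some family, and does so stably under perturbation. An injective lift must
separate each pair using its $k$ extra coordinates. Their difference changes sign when the pair is
swapped, so a Borsuk--Ulam theorem for the family bounds $k$ from below.

The difficulty is that the family is not arbitrary. For a generic map, the unordered pairs form a
manifold of dimension $2n-m$ whose stable tangent bundle is prescribed. When $m=n$ it is stably
parallelizable, which excludes large projective spaces. We construct other manifolds that meet this
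constraint and for which $k$ is about two thirds of the dimension.

\section{Halving-gluing-obstruction approach}\label{approach}

Let $M$ be a closed smooth manifold with a real line bundle $\lambda$. Write $X\to M$ for the
associated double cover, $\tau$ for its involution, and $a\lambda$ for the sum of $a$ copies of
$\lambda$. Let $B^q$ be the closed unit ball in $\R^q$.

\begin{definition}\label{ess}
The pair $(M,\lambda)$ is \emph{$a$-twisted} if $TM\oplus a\lambda$ is stably trivial. It is
\emph{$k$-essential} if for no $q\ge1$ is there a continuous map
$\phi:X\times B^q\to\R^{q+k}\setminus\{0\}$ with
\[
\phi(\tau z,-v)=-\phi(z,v)\quad\text{for all }z,v,\qquad
\phi(z,v)=(v,0)\quad\text{for }|v|=1 .
\]
\end{definition}

For $m\ge n$, put $a=m-n$. The approach has three steps.
\begin{itemize}
\item[1)] (\textbf{Halving}) Find an $a$-twisted, $k$-essential manifold by repeatedly dividing a
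stable homotopy class by two.
\item[2)] (\textbf{Gluing}) Find a map $f:\R^n\to\R^m$ that identifies $z$ with $\tau z$
transversally on an immersed copy of $X$.
\item[3)] (\textbf{Obstruction}) Conclude that $f$ is not $(m+k)$-liftable.
\end{itemize}

\subsection{Theory of the halving-gluing-obstruction approach}

\begin{lemma}\label{halve}
There is an absolute constant $C_1$ with the following property. For all integers $n\ge1$, $a\ge0$
and
\[
2\le k\le\tfrac23(n-a)-2\log_2n-C_1,
\]
there is an $a$-twisted, $k$-essential pair $(M,\lambda)$ with $\dim M\le n-a-2$.
\end{lemma}

The constant $2/3$ arises as follows. Twisted manifolds represent stable homotopy classes, and these
classes also make sense for negative twists. At a twist near $-2n$ there is an explicit class whose
order in $K$-theory is about $2^n$. A vanishing line of slope $1/6$ in the Adams spectral sequence
lets us halve the class each time the twist rises by six. Raising the twist by six divides the order
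by $8$, and halving multiplies it by $2$. At twist $a$ the order is therefore about $2^{(n-a)/3}$.
Each remaining factor of two accounts for two extra coordinates.

\begin{lemma}\label{glue}
Let $(M,\lambda)$ be $a$-twisted with $\dim M\le n-a-2$, and let $m=n+a$. Then there are smooth maps
$x:X\to\R^n$ and $f:\R^n\to\R^m$ such that, for all $z\in X$,
\begin{equation}\label{pairs}
x(z)\ne x(\tau z),\qquad f(x(z))=f(x(\tau z)),\qquad
\im Df_{x(z)}+\im Df_{x(\tau z)}=\R^m .
\end{equation}
\end{lemma}

The manifold $X$ may fail to embed in $\R^n$, so each identification can force further ones. For a
generic immersion these chains form finite trees. Trees impose no compatibility condition, and we
then obtain $f$ from an $h$-principle.

\begin{lemma}\label{obstruct}
Suppose that $(M,\lambda)$ is $k$-essential, that smooth maps $x,f$ satisfy \eqref{pairs}, and that
$x(X)$ lies in the interior of $\K$. Then $f|_\K$ is not $(m+k)$-liftable.
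\end{lemma}

\subsection{Proof of Theorem~\ref{main}}

We may assume that $N=w_{\min}$ is finite. For every activation, $N\ge\max(n,m)$
\cite[Lemma 1]{Cai}. Put
\[
k=\bigl\lfloor\tfrac23\min(n,2n-m)-2\log_2n-C_1\bigr\rfloor,\qquad C=C_1+2 .
\]
If $k<2$, the theorem follows from $N\ge m$. If $k\ge2$, it suffices to find a target that is not
$(m+k)$-liftable, because Lemma~\ref{net} then gives $N\ge m+k$.

For $m\ge n$, apply Lemmas~\ref{halve} and~\ref{glue} with $a=m-n$. Change the coordinates of $\R^n$
affinely so that $x(X)$ lies in the interior of $\K$. Lemma~\ref{obstruct} gives the target.

For $m<n$, the case just proved gives $f:\K\to\R^n$ that is not $(n+k)$-liftable. Write $f=(f',f'')$,
where $f'$ has $m$ components. If $(g,g'):\K\to\R^m\times\R^k$ is injective, so is $(g,f'',g')$. Hence
$f'$ is not $(m+k)$-liftable. \qed

\section{Effect of the output dimension}\label{effect}

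\subsection{The case $d_y=d_x$}

Let $d_x=d_y=d$. We first describe the parity method of \cite{CW} in general form. Take a compact
smooth $N$-manifold $U$ with a free smooth involution $\tau$, where $N\ge d$. Take a continuous map
$\gamma:U\to\R^d$ with $\gamma(u)\ne\gamma(\tau u)$ for all $u$. Suppose that
\[
\delta(u)=f(\gamma(u))-f(\gamma(\tau u))
\]
does not vanish on $\partial U$. The \emph{parity} of these data is the number, modulo two, of pairs
of zeros of a generic odd map $U\to\R^N$ that is close to $(\delta,0)$ on $\partial U$. Odd parity
shows that $f$ is not $N$-liftable.

\begin{proposition}\label{barrier}
Let $d=2^j-2$ with $j\ge2$, and let $N\ge3d/2+1$. Then the parity is even for every continuous
$f:\R^d\to\R^d$ and every choice of $U$ and $\gamma$.
\end{proposition}

In these dimensions, therefore, no choice of target or of test family lets parity prove more than
$w_{\min}\ge3d/2+1$. Theorem~\ref{main} gives $w_{\min}\ge5d/3-O(\log d)$.

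\subsection{The cases $d_y>d_x$ and $d_y<d_x$}

As $d_y$ grows from $d_x$ to $2d_x$, the double point manifold shrinks, and both sides of
\eqref{delta} fall linearly. Ignoring the logarithmic term, the ratio of the lower to the upper
bound on $w_{\min}$ rises from $5/6$ to $1$.

For $d_y<d_x$ our bound is inherited from the square case. For large $d_x$ it exceeds $d_x+1$ once
$d_y/d_x$ stays above $1/3$. It gives nothing new for smaller outputs.

\section{Discussion}\label{disc}

\textbf{Flow models.}
Let $N\ge\max(n,m)$. Any limit of maps $\beta\circ\Phi\circ\alpha$, with $\alpha,\beta$ affine and
$\Phi$ a homeomorphism of $\R^N$, is $N$-liftable, since $\alpha$ and $\beta$ can be perturbed to have
full rank. So an augmented neural ODE or an invertible network with affine input and output layers
needs dimension at least $5d/3-O(\log d)$ to approximate all of $C([0,1]^d,\R^d)$.

\textbf{Typical targets.}
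The $N$-liftable maps form a closed set. Any target can be changed slightly so that, on a small cube,
it is a translated and rescaled copy of our example. So for large dimensions and widths below our
bound, an open dense set of targets cannot be approximated.

\textbf{What remains open.}
We have not determined $\Delta$ exactly, and we do not know whether $2/3$ is the best constant valid
in all dimensions. We have not computed $C$, so the theorem is informative only in high dimensions.
The hard targets are smooth, but we have no explicit formula for them.

\appendix

\section{Notations and quoted results}

\textbf{Spectra.}
Homology and cohomology have coefficients in $\F$. We write $\mathcal A$ for the Steenrod algebra
and $K$ for complex $K$-theory. The sphere spectrum is $S$, and $S/2$ is the Moore spectrum. Let $I$
be the fiber of $S\to H\F$. It is connective, and its smash powers $I^s$ form the Adams tower. The
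Milnor basis elements $Q_0=Sq(1)$, $Q_1=Sq(0,1)$ and $Sq(0,2)$ have square zero. A module is
\emph{acyclic} for one of them if its kernel equals its image.

\textbf{Stunted projective spectra.}
For $b\in\Z$, let $P_b$ be the Thom spectrum of $b\lambda$ over $\RP^\infty$, and let $P_b^c$ be its
$c$-skeleton. The cohomology of $P_b$ has basis $w^i$, $i\ge b$, with $Sq^rw^i=\binom irw^{i+r}$ and
$Q_1w^i=iw^{i+3}$. The \emph{collapse} $P_b\to P_{b+k}$ is induced by the inclusion
$b\lambda\subset(b+k)\lambda$, and its fiber is $P_b^{b+k-1}$.

\medskip
Besides transversality and the Pontryagin--Thom construction, we use the following results.

\begin{itemize}
\item[(F1)] \cite{AD,MW} There is an integer $C_0\ge0$ with the following property. If an
$\mathcal A$-module $L$ vanishes in degrees below $b$ and is acyclic for $Q_0$, $Q_1$ and $Sq(0,2)$,
then $\operatorname{Ext}_{\mathcal A}^{s,s+d}(L,\F)=0$ for $d\le6s+b-C_0$.

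\item[(F2)] \cite[Section 4]{Mathew} There is a finite spectrum $V$, usually called $DA(1)$, with
cells in dimensions $0,2,4,6,6,8,10,12$, whose cohomology is the double of $\mathcal A(1)$. In
particular $H^*V$ is acyclic for $Sq(0,2)$, which acts as the double of $Q_1$.

\item[(F3)] \cite{Stong} Let $BU\langle2i\rangle$ be the $(2i-1)$-connected cover of $BU$. The map
$H^*K(\Z,2i)\to H^*BU\langle2i\rangle$ is onto in degrees less than $2^i$.

\item[(F4)] \cite{Adams} We have $\tilde K^0(\RP^{2l})\cong\Z/2^l$ and $K^1(\RP^{2l})=0$.

\item[(F5)] \cite{Hirsch} Let $X$ be a closed manifold of dimension $D<e$. Every trivialization of
$TX\oplus\R^{e-D}$ is homotopic, through trivializations, to the derivative along $X$ of a smooth map
$X\times\R^{e-D}\to\R^e$.

\item[(F6)] \cite{Sher} A cell-like surjection between finite-dimensional compact metric spaces is a
shape equivalence. In particular it induces a bijection on isomorphism classes of vector bundles. A
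surjection whose fibers are finite trees is cell-like.

\item[(F7)] (Holonomic approximation over a cube, \cite[Section 3.2]{EM}.) Let $\xi$ be a compactly
supported smooth $\R^m$-valued one-form on $\R^l\times\R$, and let $\varepsilon>0$. There are a smooth
function $\eta:\R^l\to(-1,1)$ and a smooth map $G$ from a neighborhood of its graph to $\R^m$ with
$\|DG-\xi\|<\varepsilon$.
\end{itemize}

\section{Proofs}

\subsection{Proof of Lemma~\ref{net}}

Include the input as $(x,0)\in\R^{N+1}$. The map $x\mapsto(f_L(x),0)\in\R^{N+1}$ is this inclusion
followed by finitely many self-maps of $\R^{N+1}$. Each of them is either affine or replaces a pair
of coordinates $(u_i,u_{N+1})$ by $(\sigma(u_i),0)$. An affine map is a limit of invertible ones. A
map of the second kind is the limit, as $\varepsilon\to0$, of the homeomorphisms
\[
(u_i,u_{N+1})\mapsto(\sigma(u_i)+\varepsilon u_{N+1},\ \varepsilon u_i).
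\]
These limits are uniform on compact sets, so they pass to the composition. Thus $f_L$ is
$(N+1)$-liftable, and so is any uniform limit of such maps. \qed

\subsection{Proof of Lemma~\ref{halve}}

Put $Y=\Sigma^\infty BU\wedge V$.

\textbf{Step 1: a $K$-theory invariant.}
The bundle $2\lambda$ is complex. By (F4), the universal coefficient theorem and the Thom
isomorphism, for odd $b$ we have
\[
K_{\rm odd}(P_b^{b+2l-1})\cong\Z/2^l,\qquad K_{\rm even}(P_b^{b+2l-1})=0 .
\]
The exact sequences of these skeleta show that $K_{\rm odd}(P_b)\cong\Z/2^\infty$, and that the
collapse to $P_{b+2l}$ has kernel of order $2^l$. Hence
\begin{equation}\label{order}
\text{the collapse $P_b\to P_{b+2l}$ sends an element of order $2^e$ to one of order
$2^{\max(e-l,0)}$.}
\end{equation}

Since $V$ has only even cells, some class in $K^0(V)$ restricts to $1$ on the bottom cell. Its
product with the universal class in $\tilde K^0(BU)$ is a map $Y\to K$. Together with $I^s\to S$, this
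gives homomorphisms
\[
\kappa:\pi_{2p-1}(I^s\wedge Y\wedge P_b)\to K_{2p-1}(P_b).
\]
They commute with collapses and with the maps $I^s\to I^{s-1}$.

\textbf{Step 2: the initial class.}
Let $p>\ell$ be positive integers with $2^\ell>2p$. We claim that the generator $g:S^{2p}\to BU$
lifts stably to $I^{p-\ell}\wedge BU$.

The map $g$ factors through $BU\langle2p\rangle$. For $\ell\le i<p$, the composite
$BU\langle2i+2\rangle\to BU\langle2i\rangle\to K(\Z,2i)$ is null. By (F3), its first map is therefore
zero on reduced homology in degrees at most $2p$. This remains true after smashing with the
connective spectrum $I^s$. So a class in $\pi_{2p}(I^s\wedge BU\langle2i+2\rangle)$ maps to a class in
$\pi_{2p}(I^s\wedge BU\langle2i\rangle)$ with zero Hurewicz image, and that class lifts to
$I^{s+1}\wedge BU\langle2i\rangle$. Doing this for $i=p-1,\dots,\ell$ proves the claim.

Let $b<0$ be odd. The stable normal bundle of $\RP^{-b-1}$ is $1+b\lambda$. Its Pontryagin--Thom map
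is a map $\iota_b:S^{-1}\to P_b^{-1}\subset P_b$ whose collapse to $P_{-1}$ is the bottom cell. That
cell has order $2$ in $K_{-1}(P_{-1})$. By \eqref{order}, $\iota_b$ has order $2^{(1-b)/2}$ in
$K_{-1}(P_b)$.

Smash the lift of $g$ with the bottom cell of $V$ and with $\iota_b$. Since $g$ represents the Bott
generator, we obtain a class
\begin{equation}\label{start}
\theta\in\pi_{2p-1}(I^{p-\ell}\wedge Y\wedge P_b)
\quad\text{with $\kappa(\theta)$ of order $2^{(1-b)/2}$.}
\end{equation}

\textbf{Step 3: one halving.}
We prove the following statement.
\begin{quote}
(H) Let $b\equiv3\pmod4$, $s\ge1$ and $d\le6s+b-C_0$. Then the image of any class
$\theta\in\pi_d(I^s\wedge Y\wedge P_b)$ in $\pi_d(I^{s-1}\wedge Y\wedge P_{b+4})$ is divisible by two.
\end{quote}

The spectrum $P_b^{b+1}$ is a suspension of $S/2$. Twice its identity map is the composite
$P_b^{b+1}\to S^{b+1}\to S^b\to P_b^{b+1}$, where the middle map is the Hopf map. Since
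$Sq^2w^b=w^{b+2}$, the $(b+2)$-cell kills the Hopf map on the bottom cell. So twice the inclusion
$P_b^{b+1}\to P_b^{b+3}$ is null, and the suspension of this inclusion lifts to
$P_b^{b+3}\wedge S/2$. Let
\[
\mu:\Sigma P_b^{b+1}\to P_b^{b+3}\wedge S/2\to P_b\wedge S/2
\]
be the resulting map, and let $C_\mu$ be its cofiber. By construction, $\mu$ becomes null in
$P_{b+4}\wedge S/2$.

Let $y_0$ and $y_1=Sq^1y_0$ be the basis of $H^*(S/2)$. Then $\mu^*(w^iy_1)=\Sigma w^i$ for $i=b,b+1$,
and $\mu^*(w^by_0)=0$ for degree reasons. From $Sq^1(w^by_0)=w^{b+1}y_0+w^by_1$ we get
$\mu^*(w^{b+1}y_0)=\Sigma w^b$. The $Q_1$-homology of $H^*(P_b\wedge S/2)$ has basis $w^{b+1}y_0$,
$w^{b+1}y_1$. So $\mu^*$ is onto and is an isomorphism on $Q_1$-homology. Its source and target are
both $Q_0$-acyclic. Hence $H^*C_\mu=\ker\mu^*$ is acyclic for $Q_0$ and $Q_1$.

Put $F=Y\wedge C_\mu$. Its cohomology vanishes below degree $b$. It is acyclic for $Q_0$ and $Q_1$ by
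the K\"unneth theorem. The coproduct of $Sq(0,2)$ is
\[
Sq(0,2)\otimes1+Q_1\otimes Q_1+1\otimes Sq(0,2),
\]
and $Q_1$ is zero on $H^*V$. So the K\"unneth theorem and (F2) show that $H^*F$ is also acyclic for
$Sq(0,2)$. By (F1), the Adams $E_2$-term of $F$ vanishes in stem $d$ and all filtrations $r\ge s$.

We deduce that
\begin{equation}\label{zero}
\pi_d(I^s\wedge F)\to\pi_d(I^{s-1}\wedge F)\quad\text{is zero.}
\end{equation}
Let $r\ge s$ and $\zeta\in\pi_d(I^r\wedge F)$. The Hurewicz image of $\zeta$ is a $d_1$-cycle, so it
equals $d_1\zeta'$ for some $\zeta'\in H_{d+1}(I^{r-1}\wedge F)$. Write $\partial$ for the connecting
map of the tower. Then $\zeta-\partial\zeta'$ lifts to $I^{r+1}\wedge F$, while $\partial\zeta'$ maps
to zero in $I^{r-1}\wedge F$. By induction on $r$, the image of the map in \eqref{zero} consists of
elements of infinite Adams filtration. The spectrum $I^{s-1}\wedge F$ is bounded below and its
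homotopy groups are finite $2$-groups, so such elements are zero. This proves \eqref{zero}.

Now take the image of $\theta$ in $\pi_d(I^{s-1}\wedge Y\wedge P_b\wedge S/2)$. By \eqref{zero} it
lies in the image of $\mu$. It therefore vanishes in $\pi_d(I^{s-1}\wedge Y\wedge P_{b+4}\wedge S/2)$,
which is the assertion of (H).

\textbf{Step 4: iteration.}
Let $\ell=\lfloor\log_2(2p)\rfloor+1$ and assume that
\begin{equation}\label{range}
2\le k\le\tfrac23(2p-a)-2\ell-\tfrac13C_0-4 .
\end{equation}
We construct a class in $\pi_{2p-1}(Y\wedge P_a)$ whose collapse to $P_{a+k}$ is nonzero.

Put $c=6\ell-4p+C_0$. By \eqref{range}, $a\le2p$, $p>\ell$ and $c\le-18$. Let $b_i$ be the least
integer that is at least $c+6i$ and is congruent to $3$ modulo $4$. Then $b_0<0$ and
$b_{i+1}-b_i\in\{4,8\}$. Let $q$ be the last index with $b_q\le a$. From $c+6q\le a$ we get
$q\le p-\ell$. From $a<b_{q+1}\le c+6q+9$ we get
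\begin{equation}\label{end}
2q-1>\tfrac13(a-c-12)\ge a+k .
\end{equation}
Put $e_i=i+(1-b_i)/2$. This sequence decreases, and $e_q\ge2$ by \eqref{end}.

For $0\le i\le q$ we construct classes
\[
\theta_i\in\pi_{2p-1}(I^{p-\ell-i}\wedge Y\wedge P_{b_i})
\quad\text{with $\kappa(\theta_i)$ of order $2^{e_i}$.}
\]
The class $\theta_0$ is given by \eqref{start}. For $i<q$, the inequality $b_i\ge c+6i$ allows us to
apply (H) to $\theta_i$. So we can choose $\theta_{i+1}$ such that $2\theta_{i+1}$ is the image of
$\theta_i$. By \eqref{order}, $2\kappa(\theta_{i+1})$ has order $2^{e_{i+1}-1}\ge2$. Hence
$\kappa(\theta_{i+1})$ has order $2^{e_{i+1}}$.

By \eqref{order}, the collapse of $\kappa(\theta_q)$ to $P_{2q-1}$ has order two. Since
$b_q\le a\le a+k\le2q-1$, the image of $\theta_q$ in $\pi_{2p-1}(Y\wedge P_a)$ is the required class.

\textbf{Step 5: the manifold.}
Fix $\nu\ge0$ such that $\Sigma^\nu V$ is the suspension spectrum of a finite complex. Then
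$\Sigma^\nu Y$ is the suspension spectrum of a pointed space $Z$. Let $p$ be the largest integer with
$d:=2p-1+\nu\le n-2$. If $C_1$ is large enough in terms of $C_0$ and $\nu$, the hypothesis of the
lemma implies $p\ge1$ and \eqref{range}. Step 4 then gives a stable class
$\theta\in\pi_d(Z\wedge P_a)$ with nonzero collapse to $Z\wedge P_{a+k}$.

The spectrum $Z\wedge P_a$ is a retract of $Z_+\wedge P_a$, the Thom spectrum of $a\lambda$ over
$Z\times\RP^\infty$. By the Pontryagin--Thom construction, there are an $a$-twisted pair $(M,\lambda)$
of dimension $d-a\le n-a-2$ and a map $M\to Z\times\RP^\infty$ such that $\theta$ factors through the
Thom spectrum $M^{a\lambda}$. The collapse of $\theta$ factors through the inclusion
$M^{a\lambda}\to M^{(a+k)\lambda}$. So this inclusion is not stably null.

Suppose a map $\phi$ as in Definition~\ref{ess} exists on $X\times B^r$, and put
$\varepsilon=\min|\phi|$. Consider the family of maps
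\[
B^r/\partial B^r\to\R^{r+k}/\{|u|\ge\varepsilon\},\qquad v\mapsto(1-t)(v,0)+t\phi(z,v).
\]
It is equivariant, so it descends to a fiberwise nullhomotopy over $M$ of the inclusion of sphere
bundles $S^{r\lambda}\to S^{(r+k)\lambda}$. Smash fiberwise with the sphere of the virtual bundle
$(a-r)\lambda$ and pass to Thom spectra. This makes $M^{a\lambda}\to M^{(a+k)\lambda}$ stably null, a
contradiction. So $(M,\lambda)$ is $k$-essential. \qed

\subsection{Proof of Lemma~\ref{glue}}

\textbf{Step 1: an immersion.}
Let $D=\dim M$ and $c=n-1-a-D\ge1$. Put
\[
E=X\times\R^c\times\R^a\times\R^a,\qquad \tau(z,y,u,u')=(\tau z,y,u',u),
\]
and identify $X$ with the zero section. Then $\dim E=m-1$. Along $M$, the tangent bundle of $E/\tau$
is $TM\oplus a\lambda\oplus\R^{a+c}$. This bundle is stably trivial of rank greater than $D$, hence
trivial. So $TE|_X$ has a $\tau$-invariant trivialization $\omega^1$.

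The Stiefel manifold of $a$-frames in $\R^{m-1}$ is $(n-2)$-connected, and $D\le n-2$. So $\omega^1$
is homotopic, ignoring $\tau$, to the sum of a trivialization of $TX\oplus\R^{c+a}$ and the identity
in the variable $u'$. By (F5) there is a smooth map
\[
j:E\to\R^{n-1}\times\R^a=\R^{m-1},\qquad j(z,y,u,u')=(j_0(z,y,u),u'),
\]
whose derivative along $X$ is a trivialization homotopic to $\omega^1$. This property survives
adding to $j_0$ a $C^1$-small function of $z$.

\textbf{Step 2: the identifications form trees.}
Form a graph with vertex set $A=j(X)$. For each pair $\{z,\tau z\}$ it has one edge, joining $j(z)$
to $j(\tau z)$. A walk with $r$ distinct edges is a tuple $(z_1,\dots,z_r)$ such that the $2r$ points
$z_i,\tau z_i$ are distinct and $j(\tau z_i)=j(z_{i+1})$ for $i<r$.

Choose $j_0|_X$ generic. By multijet transversality, these tuples form a manifold of dimension
$rD-(r-1)(n-1)\le n-1-r$. Those that also satisfy $j(\tau z_r)=j(z_1)$ form a manifold of dimension
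$r(D-n+1)<0$. So the graph has no loops, multiple edges or cycles, and its paths have fewer than $n$
edges. Every vertex has finite degree, because $j|_X$ is an immersion of a compact manifold. Thus the
components are finite trees. In particular $j(z)\ne j(\tau z)$.

\textbf{Step 3: invariant functions.}
Let $R\subset A\times A$ be the relation of lying in the same tree. It is closed, because walks of any
fixed length, with repeated edges allowed, form a compact set.

For $z\in X$, let $h_z$ be the germ at $j(z)$ of $j\circ\tau\circ j^{-1}$, using the local inverse
with value $z$. Then $h_{\tau z}=h_z^{-1}$. Since the components are trees, composing these germs
along a walk from $x$ to $x'$ gives a germ $h_{x'x}$ that depends only on $(x,x')\in R$. These germs
have the following continuity property.
\begin{quote}
($*$) If $(y,y')\in R$ is close enough to $(x,x')\in R$, then $h_{y'y}$ is the germ at $y$ of a fixed
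representative of $h_{x'x}$.
\end{quote}
Indeed, any sequence in $R$ converging to $(x,x')$ has a subsequence whose connecting paths have the
same length and converge to a walk from $x$ to $x'$. For $z'$ near $z$, the germ $h_{z'}$ is a germ of
a fixed representative of $h_z$. Composing gives ($*$).

Call a smooth map $\psi$ on $\R^{m-1}$ \emph{invariant} if $\psi\circ h_{x'x}=\psi$ as germs at $x$ for
all $(x,x')\in R$. We construct such maps as follows. Take a tree with vertices $x_0,\dots,x_t$, and
fix representatives $h_i$ of $h_{x_ix_0}$. Choose a closed ball $B$ around $x_0$ so small that:
\begin{itemize}
\item the $h_i$ are diffeomorphisms near $B$ and the sets $B_i=h_i(B)$ are disjoint;
\item for $(y,y')\in R$ with $y\in B_i$, the germ $h_{y'y}$ is that of $h_{i'}\circ h_i^{-1}$ for some
$i'$.
\end{itemize}
The second condition can be met by ($*$) and the compactness of $R$. Let $\psi_0$ be smooth with
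support in the interior of $B$. The map equal to $\psi_0\circ h_i^{-1}$ on $B_i$, and to zero
elsewhere, is then invariant.

\textbf{Step 4: an invariant frame.}
Let $\bar A=A/R$, a compact metrizable space. By ($*$) with $x=x'$, the map $X\to\bar A$ is locally
injective. So $\bar A$ is a finite union of closed $D$-discs, and it is finite-dimensional.

Identify $(x,v)$ with $(x',Dh_{x'x}v)$ in $A\times\R^{m-1}$. The quotient is a vector bundle $\bar T$
over $\bar A$. Near a given tree it is trivialized by $D\psi$, for any invariant $\psi$ whose
derivative is invertible at the vertices of that tree.

Let $\Gamma$ be the double mapping cylinder of $A\leftarrow X\to M$. It is a finite-dimensional
compact metrizable space, and the fibers of $\Gamma\to\bar A$ are the trees of Step 2. The pullback of
$\bar T$ to $\Gamma$ is trivial: use the standard frame over $A$, the frame $\omega^1$ over $M$, and
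the homotopy from $Dj$ to $\omega^1$ over $X\times[0,1]$. By (F6), $\bar T$ is trivial. So there are
invertible matrices $\omega_x$, continuous in $x\in A$, with
\[
\omega_{x'}\,Dh_{x'x}=\omega_x\qquad\text{for }(x,x')\in R .
\]

\textbf{Step 5: from the frame to a map.}
For each tree, Step 3 gives an invariant map $\psi:\R^{m-1}\to\R^{m-1}$ with $D\psi=\omega$ at the
vertices. It also gives an invariant function $\chi\ge0$ that is positive at the vertices and has
support so small that $\|D\psi\,\omega^{-1}-\mathrm{Id}\|<1/2$ on $A\cap\operatorname{supp}\chi$.
Choose finitely many such pairs $(\chi_i,\psi_i)$ with $\sum\chi_i>0$ on $A$. Then
$\sum\chi_iD\psi_i$ is invertible on $A$.

Collect these functions into one invariant map $\Psi=(\chi_i,\psi_i)_i:\R^{m-1}\to\R^l$. Write
$(c_i,y_i)_i$ for the corresponding coordinates of $\R^l$, and $t$ for one more real coordinate. Let
$\xi$ be a compactly supported $\R^m$-valued one-form on $\R^l\times\R$ that equals
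$(\sum c_i\,dy_i,\ dt)$ near $\Psi(A)\times[-1,1]$. Take $\eta$ and $G$ from (F7), and define near
$A\times\{0\}$
\[
F(x,t)=G\bigl(\Psi(x),\ t+\eta(\Psi(x))\bigr).
\]
Along $A\times\{0\}$, the derivative of $F$ is an invertible shear followed by
$DG\circ(D\Psi\oplus1)$. The latter is within $\varepsilon\|D\Psi\oplus1\|$ of the invertible matrix
$(\sum\chi_iD\psi_i)\oplus1$. Since $\Psi$ was fixed before $\varepsilon$, we can choose $\varepsilon$
so that $DF$ is invertible along $A\times\{0\}$.

Put $H(e,t)=F(j(e),t)$ for $(e,t)\in E\times\R$ near $X\times\{0\}$. Then $DH$ is invertible along
$X\times\{0\}$. Since $\Psi$ is invariant, $H(\tau e,t)=H(e,t)$ near this set.

Finally, define
\[
x(z)=(j_0(z,0,0),0)\in\R^{n-1}\times\R,\qquad f(y,t)=F((y,0),t)\quad\text{near }x(X),
\]
and extend $f$ smoothly to $\R^n$ with a cutoff. The first condition in \eqref{pairs} was shown in
Step 2, and the second follows from the invariance of $H$. For the third, $\im Df_{x(z)}$ is the image
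of the subspace $\{u'=0\}$ under $DH_{(z,0)}$. Because $\tau$ exchanges $u$ and $u'$,
$\im Df_{x(\tau z)}$ is the image of $\{u=0\}$ under the same isomorphism. These two subspaces span
the tangent space. \qed

\subsection{Proof of Lemma~\ref{obstruct}}

Put $J_z=Df_{x(z)}$ and $S_z=J_zJ_z^{\mathsf T}+J_{\tau z}J_{\tau z}^{\mathsf T}$. Then
$S_{\tau z}=S_z$, and $S_z$ is invertible by \eqref{pairs}. For $v\in B^m$ let
\[
\gamma(z,v)=x(z)+\rho J_z^{\mathsf T}S_z^{-1}v .
\]
For small $\rho>0$, the points $\gamma(z,v)$ and $\gamma(\tau z,-v)$ are distinct and lie in $\K$.
Taylor's formula gives, uniformly in $z$ and $v$,
\[
\bigl|f(\gamma(z,v))-f(\gamma(\tau z,-v))-\rho v\bigr|<\rho/2 .
\]
Suppose that $G:\K\to\R^{m+k}$ is continuous and injective, with $|\pr\circ G-f|<\rho/4$ on $\K$. Then
\[
\phi_0(z,v)=\rho^{-1}\bigl(G(\gamma(z,v))-G(\gamma(\tau z,-v))\bigr)
\]
is nowhere zero. It satisfies $\phi_0(\tau z,-v)=-\phi_0(z,v)$ and $|\pr\phi_0(z,v)-v|<1$. For $|v|=1$,
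the segment from $\phi_0(z,v)$ to $(v,0)$ therefore avoids zero. Attach these segments on an outer
collar of $B^m$ and rescale the ball. The result is a map $\phi$ as in Definition~\ref{ess}, which
contradicts the hypothesis. \qed

\subsection{Proof of Proposition~\ref{barrier}}

Small perturbations do not change the parity. So we may assume that $f$ is smooth and that zero is a
regular value of $(x,y)\mapsto f(x)-f(y)$ on $\{x\ne y\}$. The unordered pairs in its zero set form a
$d$-manifold $M$, possibly noncompact, with a line bundle $\lambda$. The space of all unordered pairs
has tangent bundle $\R^d\oplus d\lambda$, and $M$ has normal bundle $d\lambda$ in it. So $M$ is stably
parallelizable.

Let $w=w_1(\lambda)$. Perturb the map from $U/\tau$ to the space of unordered pairs so that it is
transverse to $M$. The preimage of $M$ is a closed manifold $M'$ of dimension $N-d$. The parity counts
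the zeros of a generic section of $(N-d)\lambda$ on $M'$, so it equals $\langle w^{N-d},[M']\rangle$.
It remains to show that $w^k=0$ on $M$ for $k=d/2+1=2^{j-1}$.

Put $u=w+w^2+w^4+\cdots$. The total square satisfies $Sq\,u=w$. Since $M$ is stably parallelizable,
every positive Steenrod square with values in $H^d_c(M)$ is zero. For $y\in H_c^{d-k}(M)$ it follows
that
\[
\langle y\,w^k,[M]\rangle=\langle Sq(yu),[M]\rangle=\langle(Sq^{k-1}y)\,w,[M]\rangle=0,
\]
because $y$ has degree $d-k=k-2$. Poincar\'e duality gives $w^k=0$. \qed

\end{document}
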